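# Convergence of latent mixing measures in infinite location–scale normal mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend Wasserstein inverse bounds and posterior contraction rates from infinite convolution mixtures to infinite normal mixtures, in any dimension, in which each component has its own unknown covariance matrix. The unrestricted model is not identifiable. Suppose that the parameters are bounded and that $N(u)$ covariance matrices carry all but $e^{-u}$ of the mixing mass. Under a regularity condition on $N$, the model is identifiable if and only if $\int_1^\infty (uN(u))^{-1/2}du=\infty$. The truncated integral gives the exact order of the inverse bound and of the minimax rate in every Wasserstein metric of finite order. A conditioned enriched Dirichlet process prior attains this rate. For discrete mixing measures with geometrically decaying weights we obtain a logarithmic inverse bound. The posterior of the ordinary Dirichlet process location–scale mixture contracts faster than every negative power of $\log n$, at prior-almost every mixing measure.

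## 1. Introduction

The mixing measure $G$ of a mixture model records the subpopulations and their proportions, while the data inform us directly only about the mixture distribution $P_G$. Nguyen [13] connected the two by *inverse bounds*, which control a Wasserstein distance $W_r(G,G')$ by the total variation distance $V=V(P_G,P_{G'})$. His result for an unbounded number of components, Theorem 2 of [13], requires all components to be translates of one known density. For the normal density it gives $W_2\lesssim(\log 1/V)^{-1/2}$. His Theorem 6 deduces the contraction rate $(\log n)^{-1/2}$ under a Dirichlet process prior.

The convolution theory has since been sharpened for ordinary smooth kernels [7, 16] and for supersmooth ones [4, 23]. Bariletto, Le, Rinaldo and Ho [1] allow an unknown scale matrix shared by all components. For normal kernels they obtain a doubly logarithmic rate for the mixing measure. The survey of Nguyen and Wei [14] notes how little is known about infinite mixtures that are not convolutions.

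This paper concerns normal mixtures in which the covariance varies from component to component, as in the widely used model of Escobar and West [6]. Finite mixtures of this kind are identifiable [20], and their rates are studied in [9, 25], with exponents that deteriorate as the number of components grows. General mixtures are not identifiable [19], although Bruni and Koch [3] give positive results under smoothness and nondegeneracy conditions on a parametrization of the components. Le, Bariletto, Rinaldo and Ho [11] trace nonidentifiability to a differential equation satisfied by the kernel. They show that it precludes uniformly consistent estimation even among discrete mixing measures, and leave open how further structure could be used to restore it.

Our main contribution is an exact answer in terms of the decay of the mixing weights. The answer has a sharp threshold, and the weights of a Dirichlet process lie just on its identifiable side.

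Section 2 states the inverse bounds. Theorem 1 determines their exact order, and hence the threshold. Section 3 converts them into posterior contraction rates and gives the minimax lower bound. Section 4 treats Dirichlet process priors. The rates are as follows, with $\gamma>0$ depending only on the dimension.

| True mixing measure | Prior | Rate in $W_r$ |
|---|---|---|
| Geometric weights on the covariances, arbitrary laws for the means | Enriched Dirichlet process, conditioned | $1/\log\log n$, minimax optimal |
| Discrete, with geometric weights | Dirichlet process, conditioned | $(\log n)^{-\gamma}$ |
| Prior-almost every measure | Dirichlet process | $\exp\{-c(\log n)^\gamma\}$ |

The conditioning event may have prior probability arbitrarily close to one. We have not optimized $\gamma$, and we do not know whether the conditioning can be dropped in the first two rows.

The proofs, in Section 5, use several classical ideas. We borrow the smoothing argument of [13], analytic continuation as used for deconvolution by Meister [12], and the logarithmic integral method of Carleman and Levinson [10]. The threshold is analogous to the uniqueness theorems of Beurling [2] and Sibilev [18] for series of Cauchy kernels. Our Wronskian factorization is the one used to count zeros in [21], and our lower bound uses a barrier stopping rule in the spirit of Root [15]. The new step is to cut the space of covariance matrices into small cells on which the two mixtures must agree separately.

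### Notation

We write $W_r$ for the Wasserstein distance of a fixed order $r\in[1,\infty)$, $V$ for total variation, and $K$ for Kullback–Leibler divergence. Vectors carry the Euclidean norm and matrices the operator norm. In dimension $d$, put
$$m=d(d+1)/2,\qquad \gamma=16^{-m}/8.$$
Positive constants $c,C$ may change between occurrences. They depend only on $r$ and on the fixed parameters of the model, class and prior. "Large" means larger than such a constant.

## 2. Inverse bounds for location–scale mixtures

### 2.1. The model and two classes of mixing measures

Fix $a>0$, $0\le\sigma_0<\sigma_1$ and a probability measure $Q$ on $\mathbb R^d$. Let $\mathcal S$ be the set of symmetric $d\times d$ matrices with eigenvalues in $[\sigma_0^2,\sigma_1^2]$. Give $\Theta=\{|\mu|\le a\}\times\mathcal S$ the metric $\rho=|\mu-\mu'|+\|\Sigma-\Sigma'\|$. For a probability measure $G$ on $\Theta$, let $G^{\mathcal S}$ be its covariance marginal, and set
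$$P_G=Q*\int\mathcal N(\mu,\Sigma)\,dG(\mu,\Sigma).$$
The choice $Q=\delta_0$ gives normal mixtures. If $\sigma_0=0$ and $G$ is carried by $\{\Sigma=0\}$, we recover the convolution model of [13] with kernel $Q$.

**Definition 1.** Let $B\ge1$, and let $N$ be a function on $[1,\infty)$ such that
$$N(u)/u\ \text{ is nondecreasing},\qquad u\le N(u)\le Bu^2. \tag{1}$$
The class $\mathcal G_N$ consists of all $G$ such that, for every $u\ge1$, some set of at most $N(u)$ matrices has $G^{\mathcal S}$-mass at least $1-e^{-u}$. The class $\mathcal D_B$ consists of all $G$ such that, for every $u\ge1$, some set of at most $Bu$ points of $\Theta$ has $G$-mass at least $1-e^{-u}$.

The matrices are unknown and need not be separated. In $\mathcal G_N$ the conditional law of $\mu$ given $\Sigma$ is arbitrary. Define
$$\Lambda(L)=1+\int_1^L\frac{du}{\sqrt{uN(u)}},\qquad 1\le L\le\infty.$$

### 2.2. Wasserstein identifiability with countably many covariances

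**Theorem 1.** *Assume (1), and let $1\le L<\infty$.*

*(a) If $G,G'\in\mathcal G_N$ and $V(P_G,P_{G'})\le e^{-L}$, then*
$$W_r(G,G')\le \frac{C}{\Lambda(L)},\qquad W_r(G^{\mathcal S},G'^{\mathcal S})\le \frac{C}{\Lambda(L)^2}.$$

*(b) There are $G,G'\in\mathcal G_N$, with $G$ a point mass, such that $V(P_G,P_{G'})\le e^{-L}$ and*
$$W_1(G,G')\ge \frac{c}{\Lambda(L)},\qquad W_1(G^{\mathcal S},G'^{\mathcal S})\ge \frac{c}{\Lambda(L)^2}.$$
*If $\Lambda(\infty)<\infty$, this also holds for $L=\infty$.*

*In particular, $G\mapsto P_G$ is injective on $\mathcal G_N$ if and only if $\Lambda(\infty)=\infty$.*

**Example 1.** Geometric weights correspond to $N(u)=Bu$. The inverse bound is then $W_r\lesssim1/\log\log(1/V)$, and this order is exact. For $N(u)=u(\log eu)^{2\kappa}$ with $\kappa\ge0$, identifiability holds precisely when $\kappa\le1$.

*Remark.* If $G$ and $G'$ share one covariance matrix, no cutting is needed. Inequality (3) and Lemma 5 below, with a single cell, give $W_r\lesssim(\log L)/L$ for large $L$ and every $Q$. This implies the supersmooth rate $L^{-1/\beta}$ of [13] whenever $\beta>1$. For univariate normal location mixtures and $W_1$, the corresponding estimation rate is in [23].

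### 2.3. Wasserstein identifiability for discrete measures

When the weights of the individual atoms decay geometrically, the bound becomes logarithmic, as in the convolution model.

**Theorem 2.** *If $G,G'\in\mathcal D_B$, $L\ge1$ and $V(P_G,P_{G'})\le e^{-L}$, then $W_r(G,G')\le CL^{-\gamma}$.*

More is true when the covariances are spread out. Let $\alpha_1,\dots,\alpha_m$ list the coordinate vectors $e_p$ and the vectors $(e_p+e_q)/\sqrt2$, $p<q$. The functions $v_i(\Sigma)=\alpha_i^T\Sigma\alpha_i$ are linear coordinates on the symmetric matrices.

**Definition 2.** Fix $b\in(0,1]$ and $A_0\ge1$. The measure $G=\sum_jw_j\delta_{(\mu_j,\Sigma_j)}$ is *$k_0$-regular* if the following hold for every $k\ge k_0$.

- (R1) $\sum_{j>k}w_j\le e^{-bk}$.
- (R2) For each $i$, any interval of length $l\ge k^{-1/2}$ contains at most $A_0lk$ of $v_i(\Sigma_1),\dots,v_i(\Sigma_k)$.
- (R3) $|v_1(\Sigma_j)-v_1(\Sigma_{j'})|>k^{-4}$ for $j<j'\le k$.

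**Proposition 1.** *If $G,G'$ are $k_0$-regular and $V(P_G,P_{G'})\le e^{-L}$, then $W_r(G,G')\le\exp(-cL^\gamma)$, provided $L$ exceeds a threshold depending on $k_0$. The constant $c$ does not depend on $k_0$.*

## 3. Posterior contraction for the mixing measure

In this section and the next, $\sigma_0>0$, so $P_G$ has a positive density $p_G$. The sample $X^n=(X_1,\dots,X_n)$ is i.i.d., and $P_G$ also denotes probability and expectation for the whole sample. Put $D=d+m$ and $\varepsilon_n=n^{-1/(3D+6)}$. A crude density estimator supplies all the tests we need.

**Lemma 1.** *For large $n$ there is an estimator $\hat G_n$ such that, for every $G$,*
$$P_G\{V(P_{\hat G_n},P_G)>\varepsilon_n\}\le e^{-n\varepsilon_n^2/16}.$$

**Theorem 3.** *Let $(\mathcal G,\beta_n)$ be either $(\mathcal G_N,1/\Lambda(\log n))$ or $(\mathcal D_B,(\log n)^{-\gamma})$.*

*(a) Suppose that a prior $\Pi$ on $\mathcal G$ satisfies, for all small $\eta$,*
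$$\inf_{G_0\in\mathcal G}\Pi\{W_1(G,G_0)\le\eta\}\ge\exp(-\eta^{-d-1}). \tag{2}$$
*Then*
$$\sup_{G_0\in\mathcal G}P_{G_0}\Pi\{W_r(G,G_0)>C\beta_n\mid X^n\}\to0.$$

*(b) For $n\ge3$, every possibly randomized estimator $\hat G$ satisfies*
$$\sup_{G\in\mathcal G_N}P_G\{W_r(\hat G,G)\ge c/\Lambda(\log n)\}\ge1/4.$$

A posterior draw is a randomized estimator, so no prior improves on (a) over $\mathcal G_N$.

## 4. Examples

A draw from $\mathrm{DP}(\nu,P_0)$ has the form $\sum_jw_j\delta_{\theta_j}$, with i.i.d. atoms from $P_0$ independent of the weights [17]. The quantities $S_k=-\log\sum_{j>k}w_j$ are partial sums of i.i.d. exponential variables of rate $\nu$. Hence $\inf_kS_k/k>0$ almost surely, and the probability of $\mathcal D_B$ tends to one as $B\to\infty$.

### 4.1. Conditioned Dirichlet process priors

**Assumptions A.** One of the following holds. All base measures have Lebesgue densities bounded away from zero on their domains.

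- (A1) $\mathcal G=\mathcal G_N$ with $N(1)>\nu$, and $\Pi_0$ is the enriched Dirichlet process [22], the law of $\sum_jw_jH_j\otimes\delta_{\Sigma_j}$. Here the weights are as above, $H_j\sim\mathrm{DP}(\nu',P_1)$ on $\{|\mu|\le a\}$, and $\Sigma_j\sim P_2$ on $\mathcal S$, all independently.
- (A2) $\mathcal G=\mathcal D_B$ with $B>\nu$, and $\Pi_0=\mathrm{DP}(\nu,P_0)$ on $\Theta$.

**Theorem 4.** *The prior $\Pi=\Pi_0(\cdot\mid\mathcal G)$ satisfies (2). Its posterior therefore contracts uniformly over $\mathcal G$, at the minimax rate $1/\Lambda(\log n)$ under (A1) and at the rate $(\log n)^{-\gamma}$ under (A2).*

*Proof.* Assume (A1). Write $G_0=\sum_jp_jH_j^0\otimes\delta_{\Sigma_j^0}$ with $p_1\ge p_2\ge\dots\ge0$, and let $\bar p_j=\sum_{i>j}p_i$. For small $\eta$ put $u=\log(1/\eta)$, $k=\lfloor N(u)\rfloor\le Bu^2$, and
$$x_j=\min\{\log(1/\bar p_j),u\}\quad(j<k),\qquad x_k=u+1.$$
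Consider the event
$$0<S_1-x_1<\dots<S_k-x_k<\eta,\qquad S_{k+i}-S_k\ge i/N(1)\ \text{ for all }i\ge1.$$
Its first part has probability at least $\nu^ke^{-\nu(u+2)}\eta^k/k!\ge e^{-Cu^3}$. The second part is independent of the first. It has a fixed positive probability, because a random walk with positive drift stays nonnegative with positive probability.

On this event $S_{\lfloor N(u')\rfloor}\ge u'$ for all $u'\ge1$. For $u'\le u$ this follows from $G_0\in\mathcal G_N$. For $u'>u$, condition (1) gives $\lfloor N(u')\rfloor\ge k+i$ with $i=\lfloor N(1)(u'-u)\rfloor$, and $S_{k+i}\ge u+1+i/N(1)\ge u'$. Thus $G\in\mathcal G_N$.

Moreover, $|e^{-S_j}-\bar p_j|\le2\eta$ for $j\le k$. So $|w_j-p_j|\le4\eta$ for these $j$, and both remaining masses are at most $\eta$.

Require also that $W_1(H_j,H_j^0)\le\eta$ and $\|\Sigma_j-\Sigma_j^0\|\le\eta$ for $j\le k$. By the small ball bound in Lemma 5 of [13], each condition on $H_j$ has probability at least $\exp(-Cu\eta^{-d})$. Each condition on $\Sigma_j$ has probability at least $c\eta^m$. Therefore
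$$\Pi_0\{G\in\mathcal G_N,\ W_1(G,G_0)\le Cu^2\eta\}\ge\exp(-Cu^3\eta^{-d}).$$
This shows that $\Pi$ is well defined and satisfies (2).

Under (A2), use the same argument with $N(u)=Bu$ and with the atoms $\theta_j$ in place of $(H_j,\Sigma_j)$. A ball of radius $\eta$ has $P_0$-mass at least $c\eta^D$. ∎

### 4.2. The ordinary Dirichlet process mixture

**Assumption B.** $\Pi=\mathrm{DP}(\nu,P_0)$ on $\Theta$, and $P_0^{\mathcal S}$ has a bounded Lebesgue density.

**Theorem 5.** *Under Assumption B, for $\Pi$-almost every $G_0$,*
$$\Pi\{W_r(G,G_0)>\exp(-c(\log n)^\gamma)\mid X^n\}\to0\qquad P_{G_0}\text{-almost surely}.$$

*Proof.* Treat the sequence $(w_j,\theta_j)$ as the parameter, and take $b=\min\{1,1/(2\nu)\}$. Condition (R1) holds eventually by the strong law. Each $v_i(\Sigma_j)$ has a bounded density, so (R3) fails at $k$ with probability $O(k^{-2})$. For large $A_0$, Chernoff's bound on a grid of mesh $k^{-1/2}$ shows that (R2) fails with probability $O(\sqrt k\,e^{-c\sqrt k})$. By Borel–Cantelli, almost every draw is $k_0$-regular for some $k_0$.

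Following Doob [5], draw $G_0$ from $\Pi$ and then the data from $P_{G_0}$. If $G$ is a posterior draw, then $(G,X^n)$ and $(G_0,X^n)$ have the same law. By Lemma 1,
$$E\,\Pi\{V(P_G,P_{G_0})>2\varepsilon_n\mid X^n\}\le2e^{-n\varepsilon_n^2/16}.$$
The right side is summable, so these posterior probabilities tend to zero almost surely.

Apply Proposition 1 with $L=\log(1/(2\varepsilon_n))$. For each $k_0$ such that $G_0$ is $k_0$-regular, the upper limit of the posterior probability in the theorem is at most
$$\sup_n\Pi\{G\text{ is not }k_0\text{-regular}\mid X^n\}.$$
This quantity decreases in $k_0$, and it tends to zero almost surely by the martingale maximal inequality. Fubini's theorem completes the proof. ∎

## 5. Proofs

### 5.1. Proofs of the inverse bounds

We use two facts from function theory, proved in Section 5.3.

**Lemma 2.** *Let $R\ge1$ and $L,H\ge0$. If $F$ is entire, $|F|\le e^{-L}$ on $[-1,1]$, and $|F(z)|\le e^H$ for $|z|\le9R$, then*
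$$\log|F(z)|\le H-L/\log(9R)\qquad(|z|\le R).$$

**Lemma 3.** *Let $F$ be entire, with $|F(z)|\le e^{a_0|\operatorname{Im}z|}$ for $|z|\le R$. Let $y>0$, and take a nonempty finite family of numbers $h_j\ge0$ and $\omega_j\in[2y,R/36]$. If $\log|F(x)|\le-\sum_jh_j1\{|x|\ge\omega_j\}$ on $[-R,R]$, then*
$$\log|F(0)|\le\frac{2y}{\pi}\Big(a_0-\frac18\sum_j\frac{h_j}{\omega_j}\Big).$$

For a signed measure $\Delta$ on $\Theta$ and $\zeta\in\mathbb C^d$, put
$$M_\Delta(\zeta)=\int e^{\zeta^T\mu+\zeta^T\Sigma\zeta/2}\,d\Delta,\qquad[\Delta]_h=\sup_{\lambda\in\mathbb R^d,\,|\lambda|\le h}|M_\Delta(\lambda)|.$$
Suppose that $V(P_G,P_{G'})\le e^{-L}$. The characteristic function of $Q$ has modulus at least $1/2$ on some ball $|\omega|\le c_0\le1$, so $|M_{G-G'}(i\omega)|\le4e^{-L}$ there. Apply Lemma 2 to $z\mapsto M_{G-G'}(ic_0z\alpha)/4$ for each unit vector $\alpha$, with $R=(m+1)/c_0$. For large $L$ and a constant $c_1\in(0,1)$, this gives
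$$[G-G']_{m+1}\le e^{-L_0},\qquad L_0=c_1L. \tag{3}$$

The aim is to preserve a bound of this type when $G-G'$ is restricted to part of $\mathcal S$. All cut points $t$, and all intervals in which we seek them, lie in $[-1,\sigma_1^2+2]$.

**Definition 3.** Fix $G,G'$ and a unit vector $\alpha$, and write $v=\alpha^T\Sigma\alpha$. A point $t$ is an *$(\ell,\ell')$-cut in direction $\alpha$* if, for every signed measure $\Delta$ with $|\Delta|\le G+G'$ and every $h\in\{1,\dots,m\}$,
$$[\Delta]_{h+1}\le e^{-\ell}\quad\Longrightarrow\quad[1_{\{v>t\}}\Delta]_h\le\tfrac12e^{-\ell'}.$$

**Lemma 4.** *Assume (3) and let $0<s\le1$. Suppose that, for $i=1,\dots,m$, every interval of length $s$ contains an $(L_{i-1},L_i)$-cut in direction $\alpha_i$. Then $\mathcal S$ has a partition into at most $(C/s)^m$ cells $S$ with $[1_S(G-G')]_1\le e^{-L_m}$. Each $v_i$ varies by at most $2s$ on a cell, so the cells have diameter at most $Cs$.*

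*Proof.* In round $i$, choose a cut $t_l\in[ls,(l+1)s)$ for $-1\le l\le\lceil\sigma_1^2/s\rceil$. Intersect the existing cells with the slabs $\{t_l<v_i\le t_{l+1}\}$. A slab's indicator is the difference of two indicators from Definition 3. By induction, every cell after round $i$ satisfies $[1_S(G-G')]_{m+1-i}\le e^{-L_i}$. ∎

**Lemma 5.** *Suppose that $G^{\mathcal S}$ and $G'^{\mathcal S}$ are carried by $M$ disjoint cells of diameter at most $\delta^2$, where $0<\delta\le1$, and that $[1_S(G-G')]_1\le e^{-\ell}$ for each cell. If $\ell$ is at least a large multiple of $(\delta^{-1}+\log M)\log(9/\delta)$, then*
$$W_r(G,G')\le C\delta,\qquad W_r(G^{\mathcal S},G'^{\mathcal S})\le C\delta^2.$$

*Proof.* Taking $\lambda=0$ shows that the two masses of each cell differ by at most $e^{-\ell}$. Hence $W_r(G^{\mathcal S},G'^{\mathcal S})\le2\delta^2+C(Me^{-\ell})^{1/r}\le C\delta^2$.

Choose $\Sigma_S\in S$ and put $A_S=\Sigma_S-\delta^2I$, so that $0\preceq\Sigma-A_S\preceq2\delta^2I$ on $S$. For a unit vector $\alpha$, the entire function
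$$z\mapsto\int_{\Sigma\in S}e^{z\alpha^T\mu+z^2\alpha^T(\Sigma-A_S)\alpha/2}\,d(G-G')$$
is bounded by $2e^{-\ell}$ on $[-1,1]$ and by $2e^{a|z|+\delta^2|z|^2}$ everywhere. By Lemma 2, the Fourier transform of $\int_{\Sigma\in S}\mathcal N(\mu,\Sigma-A_S)\,d(G-G')$ is bounded on $|\omega|\le1/\delta$ by
$$\eta=\exp\{C/\delta-\ell/\log(9/\delta)\}.$$

Let $U$ have a Schwartz density whose Fourier transform is supported in the unit ball. Draw $(\mu,\Sigma)\sim G$, let $S$ be its cell, and set
$$Y=\mu+(\Sigma-A_S)^{1/2}Z+\delta U,$$
where $Z$ is standard normal and the draws are independent. Define $(S',Y')$ from $G'$ in the same way. By Fourier inversion, the joint densities of $(S,Y)$ and $(S',Y')$ differ pointwise by at most $C\eta\delta^{-d}$.

Since $E|Y-\mu|^r\le C\delta^r$, the event $|Y|>a+1$ has probability at most $C\delta^r$, and likewise for $Y'$. The two joint laws are therefore within $CM\eta\delta^{-d}+C\delta^r\le C\delta^r$ in total variation.

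Map $(S,Y)$ to $(\pi Y,\Sigma_S)\in\Theta$, where $\pi$ is projection onto $\{|\mu|\le a\}$. The two image laws are within $C\delta$ of each other in $W_r$, because $\Theta$ is bounded. They are also within $C\delta$ of $G$ and $G'$, respectively. ∎

It remains to find cuts. Fix $\Delta,h,\alpha,t$ as in Definition 3, and a real vector $\lambda$ with $|\lambda|\le h$. Put
$$\kappa=e^{\lambda^T\mu+\lambda^T\Sigma\lambda/2},\qquad\xi=\alpha^T(\mu+\Sigma\lambda),\qquad F(z)=\int_{v>t}\kappa\,e^{iz\xi-(v-t)z^2/2}\,d\Delta. \tag{4}$$
Then $F(0)=M_{1_{\{v>t\}}\Delta}(\lambda)$ is the quantity to be bounded. Here $\xi$ is real and $|\xi|\le a_0:=a+m\sigma_1^2$. Fix a constant $C_0\ge1+4\sup\kappa$.

**Lemma 6.** *If $\ell$ is large and $[\Delta]_{h+1}\le e^{-\ell}$, then $|F(z)|\le C_0e^{a_0|\operatorname{Im}z|}$ for $|z|\le\ell^{1/3}$.*

*Proof.* Let $F_-$ be the integral in (4) taken over $\{v\le t\}$. Then
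$$F(z)+F_-(z)=e^{tz^2/2}M_\Delta(\lambda+iz\alpha).$$
Lemma 2, applied to $z\mapsto M_\Delta(\lambda+z\alpha)$, bounds this sum on the disc by $\exp\{C\ell^{2/3}-\ell/\log(9\ell^{1/3})\}\le1$. Where $\operatorname{Re}z^2\ge0$, we have $|F(z)|\le2(\sup\kappa)e^{a_0|\operatorname{Im}z|}$ directly from (4). Where $\operatorname{Re}z^2\le0$, the same bound holds for $F_-$. The claim follows in both cases. ∎

**Lemma 7.** *There is a constant $C_1$ with the following property. Let $\ell\ge\ell'\ge C_1$, let $J$ be a finite set of nonnegative integers, and let $g_j>0$ and $\omega_j=(2^{j+1}/g_j)^{1/2}$ for $j\in J$. Suppose that*
$$(G+G')\{t<v\le t+g_j\}\le2\exp(-2^j)\qquad(j\in J), \tag{5}$$
*that $2\ell'\le\omega_j\le\ell^{1/3}/36$ for $j\in J$, and that $\sum_{j\in J}(2^jg_j)^{1/2}\ge C_1$. Then $t$ is an $(\ell,\ell')$-cut.*

*Proof.* For real $|x|\ge\omega_j$, splitting the integral (4) at $v=t+g_j$ gives $|F(x)|\le C_0\exp(-2^j)$. A sum of distinct numbers $2^{j-1}$ is at most the largest corresponding $2^j$. By Lemma 6, we may therefore apply Lemma 3 to $F/C_0$ with $h_j=2^{j-1}$, $y=\ell'$ and $R=\ell^{1/3}$. Since $h_j/\omega_j=(2^jg_j/8)^{1/2}$, taking $C_1\ge24(a_0+\pi)$ gives $|F(0)|\le C_0e^{-2\ell'}$. For large $C_1$ this is at most $e^{-\ell'}/2$. ∎

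**Proof of Theorem 1(a).** We may assume that $\Lambda(L)$ is large, since $\Theta$ is bounded. The function
$$\psi(x)=\Lambda(e^x)-1=\int_0^x\big(e^w/N(e^w)\big)^{1/2}dw$$
is strictly increasing, concave and 1-Lipschitz, and it vanishes at zero. Thus $\Lambda_0:=\psi(\log L_0)\ge\Lambda(L)/2$. Define $L_1,\dots,L_m$ and $s$ by
$$\psi(\log L_i)=16^{-i}\Lambda_0,\qquad\sqrt s=8\cdot16^mC_1/\Lambda_0.$$
Then $s\le1$ and $L_i\ge\exp(16^{-m}\Lambda_0)$.

Fix $i$, and put $J_i=\{j:L_i\le2^j\le L_{i-1}^{1/8}\}$ and $g_j=s/(4N(2^j))$. Concavity gives
$$\psi(\tfrac18\log L_{i-1})-\psi(\log L_i)\ge16^{-i}\Lambda_0.$$
Comparing the integral with its dyadic sum, we obtain
$$\sum_{j\in J_i}(2^jg_j)^{1/2}\ge\frac{\sqrt s}{2}(16^{-m}\Lambda_0-1)\ge2C_1.$$
By (1), for $j\in J_i$,
$$2L_i\le\omega_j\le C2^{3j/2}\Lambda_0\le CL_{i-1}^{3/16}\log L_{i-1}\le L_{i-1}^{1/3}/36.$$

For each $j$, at most $2N(2^j)$ matrices carry all but $2\exp(-2^j)$ of $G+G'$. The inequality in (5), in direction $\alpha_i$, can therefore fail only on a set of $t$ of length at most $2N(2^j)g_j=s/2$.

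Average over $t$ in any interval of length $s$. We find a point at which the indices $j\in J_i$ satisfying (5) contribute at least $C_1$ to the sum. By Lemma 7, this point is an $(L_{i-1},L_i)$-cut.

Lemma 4 now gives cells of diameter at most $\delta^2=Cs\asymp\Lambda_0^{-2}$. Since $L_m$ is exponentially large in $\Lambda_0$, Lemma 5 applies and yields both bounds. ∎

**Proof of Theorem 1(b).** Let $(Z_t)$ be standard Brownian motion, and let $s>0$ be specified below. For $j\ge0$, let $n_j$ be the largest power of two not exceeding $N(2^j)$. The grids $\mathcal T_j=\{ls/n_j:1\le l\le n_j\}$ are nested. Put
$$x_0=\sqrt s,\qquad x_{j+1}=x_j+\big(2s(2^{j+1}+\log 2n_j)/n_j\big)^{1/2}.$$
By (1), $x_{j+1}-x_j\le C(s2^j/N(2^j))^{1/2}$. Hence $x_{J+1}\le C\sqrt s\,\Lambda(2^J)$.

Let $\tau_J$ be the first time $t$ such that $t\in\mathcal T_j$ and $|Z_t|\ge x_j$ for some $j\le J$. Set $\tau_J=s$ if there is no such time.

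Let $E_j$ be the event that, during some step of the grid $\mathcal T_j$, the path moves at least $x_{j+1}-x_j$ from its value at the start of the step. The Brownian maximal inequality gives
$$P(E_j)\le2n_j\exp\{-n_j(x_{j+1}-x_j)^2/(2s)\}=\exp(-2^{j+1}).$$
At times in $\mathcal T_j\cup\{0\}$ before $\tau_j$ we have $|Z_t|<x_j$. Outside $E_j$ it follows that $|Z_t|<x_{j+1}$ throughout $[0,\tau_j]$, and so $\tau_J=\tau_j$ for all $J\ge j$.

Take $J=\lfloor\log_2L\rfloor$, $\tau=\tau_J$ and $\sqrt s=c/\Lambda(L)$. Choose $c$ so small that $x_{J+1}\le a$ and $s\le\sigma_1^2-\sigma_0^2$. Fix a unit vector $\alpha$, and let $\bar Z$ be $Z_\tau$ truncated to $[-a,a]$. Define
$$G=\delta_{(0,\ \sigma_0^2I+s\alpha\alpha^T)},\qquad G'=\text{law of }\big(\bar Z\alpha,\ \sigma_0^2I+(s-\tau)\alpha\alpha^T\big).$$
The strong Markov property gives
$$\mathcal N(0,s)=E\,\mathcal N(Z_\tau,s-\tau). \tag{6}$$
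Truncation has an effect only on $E_J$, so $V(P_G,P_{G'})\le P(E_J)\le e^{-L}$.

For $2^j\le u<2^{j+1}$, the grid $\mathcal T_j$ has at most $N(u)$ points and contains $\tau$ with probability at least $1-e^{-u}$. Hence $G'\in\mathcal G_N$.

The event $\{\sup_{t\le s}|Z_t|<\sqrt s,\ |Z_s|>\sqrt s/2\}$ has a fixed positive probability. On it, $\tau=s$ and $|\bar Z|>\sqrt s/2$. This gives both lower bounds.

If $\Lambda(\infty)<\infty$, take $\sqrt s=c/\Lambda(\infty)$, so that $\sup_jx_j\le a$. Almost surely the sequence $\tau_J$ is eventually constant, with a limit $\tau$ satisfying $|Z_\tau|\le a$. Identity (6) passes to the limit. The same construction now gives $P_G=P_{G'}$. ∎

For discrete measures we can cut on a finer scale, by removing the atoms near $t$ with a differential operator.

**Lemma 8.** *Let $G,G'\in\mathcal D_B$ and let $y$ be large. In any direction, every interval of length $y^{-1/4}$ contains a $(y^{16},y)$-cut.*

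*Proof.* Put $A=1240a_0+5$. All $o(y)$ terms below are uniform in $G,G',\Delta,\lambda$ and the direction.

*Step 1: choice of $t$.* For $u\ge1$, let $\mathcal A_u$ be a set of at most $2Bu$ points that carries all but $2e^{-u}$ of $G+G'$. If $t$ is uniform on the given interval, the expected number of points of $\mathcal A_u$ with $t<v\le t+g$ is at most $2Bugy^{1/4}$. By Markov's inequality we can choose $t$ so that:

- no point of $\mathcal A_{Ay}$ has $t<v\le t+y^{-2}$;
- at most $6BA^2y^{1/4}$ points of $\mathcal A_{y^4}$ have $t<v\le t+A^2y^{-4}$.

Take $F$ as in (4), with $[\Delta]_{h+1}\le\exp(-y^{16})$. Lemma 6 applies for $|z|\le y^{16/3}$.

*Step 2: an annihilating operator.* Let $f_1,\dots,f_q$ be the distinct functions $e^{iz\xi-(v-t)z^2/2}$ associated with the points in the second item. Thus $q=O(y^{1/4})$. They are characteristic functions of distinct normal laws, and hence linearly independent [20]. Their Wronskians have the form
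$$\operatorname{Wr}(f_1,\dots,f_l)=P_l\,f_1\cdots f_l,$$
where $P_l$ is a nonzero polynomial of degree at most $l(l-1)/2$. Put
$$P_0=1,\qquad\eta_l=f_lP_l/P_{l-1},\qquad D_0H=H,\qquad D_lH=\eta_l\,(D_{l-1}H/\eta_l)'.$$
Then $D_lH=\operatorname{Wr}(f_1,\dots,f_l,H)/\operatorname{Wr}(f_1,\dots,f_l)$. Indeed, by induction both sides are monic operators of order $l$ that annihilate $f_1,\dots,f_l$. In particular, $P_qD_qF$ is entire.

The set $\mathcal Z$ of all zeros of the $P_l$ has at most $q^3=O(y^{3/4})$ points. Suppose that $|z|\le y^5$ and $\operatorname{dist}(z,\mathcal Z)\ge1$. Then $|\eta_l'/\eta_l|\le Cy$ within distance $1/2$ of $z$. Cauchy's estimate on successively smaller discs gives, for entire $H$ and $l\le q$,
$$|D_lH(z)|\le(2q+Cy)^l\sup_{|z'-z|\le1/2}|H(z')|\le e^{o(y)}\sup_{|z'-z|\le1/2}|H(z')|. \tag{7}$$

*Step 3: $D_qF$ is small.* Choose $y_0\in[1,2q^3+3]$ so that the line $\Gamma=\{\operatorname{Im}z=y_0\}$ has distance at least one from $\mathcal Z$. Let $\Gamma_0=\{z\in\Gamma:|\operatorname{Re}z|\le y^2\}$ and $z_1=y^2+iy_0$.

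Within distance $1/2$ of a point $z\in\Gamma$ with $\operatorname{Re}z\ge y^2$, the integrand in (4) is bounded by $\exp\{o(y)-(v-t)(\operatorname{Re}z)^2/4\}$. The first item of Step 1 and (7) give
$$|D_lF(z_1)|\le e^{-Ay+o(y)}\qquad(0\le l\le q). \tag{8}$$

Put $T=4y^4/A$. Remove from $F$ the contributions of the points in the second item, which $D_q$ annihilates. The remaining measure consists of a part of mass at most $2e^{-y^4}$ and a part with $v-t>A^2y^{-4}$. Hence
$$|D_qF(z)|\le e^{-y^4+o(y)}\qquad(z\in\Gamma,\ T\le\operatorname{Re}z\le3T).$$

Choose a circle $|z|=R_*\in[30T,31T]$ at distance at least one from $\mathcal Z$, and let $p$ be the maximum of $|P_q|$ on it. By Lemma 6, (7) and the maximum principle, $|P_qD_qF|/p\le e^{31a_0T+o(y)}$ inside this circle.

Apply Lemma 2 with $R=3$ to $P_qD_qF/p$, in the variable $(z-2T-iy_0)/T$. On $\Gamma_0$ it gives
$$|P_qD_qF|/p\le\exp\{31a_0T-y^4/\log27+o(y)\}\le e^{-y^4/5+o(y)}.$$
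Factoring $P_q$ shows that $p/|P_q(z)|\le(1+2R_*)^{q^2}=e^{o(y)}$ on $\Gamma_0$. Thus $|D_qF|\le e^{-Ay}$ there.

*Step 4: integration.* For $z,z'\in\Gamma_0$, factoring the polynomials again gives
$$|\eta_l(z)/\eta_l(z')|\le M:=e^{A^2/2}(1+2y^2)^{q^2}.$$
Integrating the definition of $D_l$ from $z_1$, we get
$$\sup_{\Gamma_0}|D_{l-1}F|\le M\Big(|D_{l-1}F(z_1)|+2y^2\sup_{\Gamma_0}|D_lF|\Big).$$
Since $(3y^2M)^q=e^{o(y)}$, Step 3 and (8) yield $\sup_{\Gamma_0}|F|\le e^{-Ay+o(y)}$.

Finally, apply Lemma 2 to $\zeta\mapsto F(iy_0+y_0\zeta)$ at $\zeta=-i$, with $R=1$ and $H=o(y)$. This gives $\log|F(0)|\le-Ay/\log9+o(y)\le-2y$. ∎

**Proof of Theorem 2.** We may take $L$ large. Put $L_i=L_{i-1}^{1/16}$ and $s=L_m^{-1/4}$. Lemma 8 supplies the cuts required by Lemma 4. Lemma 5 applies with $\delta^2=Cs$ and gives $W_r(G,G')\le CL_m^{-1/8}\le CL^{-\gamma}$. ∎

**Proof of Proposition 1.** Put $L_i=L_{i-1}^{1/16}$ and $s=L_m^{-1/2}$. For $L_i\le2^j\le L_i^2$, let
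$$k_j=\lceil2^j/b\rceil,\qquad g_j=\frac{b\,2^{-j}}{16A_0}.$$
For large $L$ we have $k_j\ge k_0$, $g_j\le s$, $k_j^{-1/2}\le s$ and $2L_i\le\omega_j\le L_{i-1}^{1/3}/36$.

By (R1), the inequality in (5) holds unless $(t,t+g_j]$ contains the $v_i$-value of one of the first $k_j$ atoms of $G$ or $G'$. Within an interval of length $s$, (R2) bounds the length of the set of such $t$ by $4A_0sk_jg_j\le s/2$. Some $t$ therefore satisfies (5) for at least half of the indices $j$. For those indices $\sum_j(2^jg_j)^{1/2}\ge c\log L_i\ge C_1$. Lemmas 7 and 4 apply.

Let $k=\lfloor(2s)^{-1/4}\rfloor\asymp L^\gamma$, which we may assume exceeds $k_0$. By (R3), each cell contains at most one of the first $k$ atoms of $G$, and at most one of those of $G'$. Write these as $w\delta_\theta$ and $w'\delta_{\theta'}$, with weight zero for an absent atom. By Lemma 4 and (R1),
$$[w\delta_\theta-w'\delta_{\theta'}]_1\le e^{-L_m}+Ce^{-bk}\le Ce^{-bk}.$$
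Taking $\lambda=0$ gives $|w-w'|\le Ce^{-bk}$. Moreover,
$$[\delta_\theta-\delta_{\theta'}]_1\ge c\sup_{|\lambda|\le1}|\lambda^T(\mu-\mu')+\lambda^T(\Sigma-\Sigma')\lambda/2|\ge c\rho(\theta,\theta').$$
Hence $\min(w,w')\rho(\theta,\theta')\le Ce^{-bk}$. Matching these atoms cell by cell, and the remaining mass arbitrarily, gives $W_1(G,G')\le Cke^{-bk}$. The claim follows from $W_r^r\le CW_1$. ∎

### 5.2. Proof of the posterior contraction theorem

For two point masses at distance $\rho$, the formula for the divergence between normal laws gives $K\le C\rho^2$, and so $V\le C\rho$. Convolution with $Q$ preserves both bounds. By joint convexity, as in Lemma 1 of [13],
$$V(P_G,P_{G'})+K(P_G,P_{G'})\le CW_1(G,G'). \tag{9}$$

**Proof of Lemma 1.** By Lemma 4(b) of [13], the probability measures on $\Theta$ have $W_1$-entropy at most $C\varepsilon^{-D-1}$ at scale $\varepsilon$. By (9), the mixtures have an $\varepsilon_n/8$-net in total variation of size $M$, with $\log M=o(n\varepsilon_n^2)$.

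Following Yatracos [24], select the net point closest to the empirical measure, uniformly over the sets $\{p>p'\}$ formed from pairs of net densities. Its error is at most $3\varepsilon_n/8$ plus twice the largest empirical deviation on these sets. By Hoeffding's inequality, that deviation exceeds $\varepsilon_n/4$ with probability at most $2M^2e^{-n\varepsilon_n^2/8}$. ∎

**Proof of Theorem 3.** (a) We use the testing scheme of [8]. Let $\mathcal B=\{G:W_1(G,G_0)\le\varepsilon_n^3\}$ and
$$I_n=\int\prod_{i=1}^n\frac{p_G(X_i)}{p_{G_0}(X_i)}\,d\Pi(G\mid\mathcal B).$$
Jensen's inequality and (9) give $P_{G_0}(-\log I_n)\le Cn\varepsilon_n^3$. Also $P_{G_0}(\log I_n)_+\le P_{G_0}I_n=1$. By Markov's inequality, $I_n\ge\exp(-n\varepsilon_n^{5/2})$ with probability tending to one, uniformly in $G_0$.

Consider the test that rejects when $V(P_{\hat G_n},P_{G_0})>\varepsilon_n$. Against the alternative $V(P_G,P_{G_0})>2\varepsilon_n$, both of its errors are at most $e^{-n\varepsilon_n^2/16}$. By (2) and Fubini's theorem,
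$$P_{G_0}\Pi\{V(P_G,P_{G_0})>2\varepsilon_n\mid X^n\}\le o(1)+\exp\{\varepsilon_n^{-3d-3}+n\varepsilon_n^{5/2}-n\varepsilon_n^2/16\}.$$
This tends to zero uniformly. Apply Theorem 1(a) or Theorem 2 with $L=\log(1/(2\varepsilon_n))\asymp\log n$. By (1), $\Lambda(L)\asymp\Lambda(\log n)$.

(b) Take the pair from Theorem 1(b) with $L=\log(2n)$. The two sample laws are within $1/2$ in total variation, so the errors of any test between them sum to at least $1/2$. The open $W_r$-balls of radius $c/\Lambda(\log n)$ about the two measures are disjoint for small $c$. The claim follows. ∎

### 5.3. Proofs of the auxiliary lemmas

**Proof of Lemma 2.** Let $g(z)=\log|z+\sqrt{z^2-1}|\ge0$ be the Green function of the complement of $[-1,1]$. The ellipse $\{g\le\log9R\}$ lies in $\{|z|\le9R\}$. The maximum principle between the segment and the ellipse gives
$$\log|F(z)|\le H-L\big(1-g(z)/\log9R\big).$$
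For $|z|\le R$ we have $g(z)\le\log3R$. The bracket is then at least $1/\log9R$. ∎

**Proof of Lemma 3.** In the upper half-plane, let
$$H_\omega(z)=\frac1\pi\int_{|x|\ge\omega}\frac{\operatorname{Im}z}{|x-z|^2}\,dx.$$
This harmonic function takes values in $[0,1]$, has boundary values $1\{|x|>\omega\}$, and equals $1/2$ on $|z|=\omega$. The function
$$\log|F(z)|-a_0\operatorname{Im}z+\sum_jh_j\big(H_{\omega_j}(z)-2H_R(z)\big)$$
is subharmonic and bounded above on the upper half-disc of radius $R$. Its boundary values are nonpositive outside a finite set, so it is nonpositive throughout.

For $|z|\le y$ and $|x|\ge2y$ we have $|x|/2\le|x-z|\le3|x|/2$. Therefore
$$H_{\omega_j}(z)-2H_R(z)\ge\frac{8\operatorname{Im}z}{\pi}\Big(\frac1{9\omega_j}-\frac2R\Big)\ge\frac{\operatorname{Im}z}{8\omega_j}.$$
Applying the same argument to $F(-z)$, we obtain
$$\log|F(z)|\le|\operatorname{Im}z|\Big(a_0-\frac18\sum_j\frac{h_j}{\omega_j}\Big)\qquad(|z|=y).$$
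The submean inequality on this circle proves the lemma. ∎
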